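\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dv}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Rank-$1$ Randomised Horn Problems of Types $B$, $C$ and $D$\\ at General Dyson Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kieburg and Forrester solved the rank-$1$ randomised Horn problem for Hermitian, positive definite and unitary matrices, that is, for the root system of type $A$ at Dyson index $\beta=2$. We solve it for the other classical root systems, in the same three geometries and with $\beta$ a continuous parameter. We give the law of the eigenvalues explicitly and prove that it yields a positive product formula for the spherical functions. For sums, this holds for every $\beta>0$ and all nonnegative values of the other root multiplicities. For products, we require in addition that the multiplicity of the roots $\pm2a_j$ is an integer not exceeding $\beta$. This includes the types $B$ and $D$ for every $\beta>0$, and all classical symmetric spaces that are not of type $A$. In the compact case the bound by $\beta$ is necessary. As a corollary, the $\beta$-sum and the positive definite $\beta$-product of type $A$ are probability laws for every $\beta>0$ when the perturbation has rank $2$ and is indefinite.
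\end{abstract}

\section{Introduction and Main Results}\label{S1}

Horn's problem~\cite{Horn} asks which spectra $\mathbf c$ can occur for a sum of two Hermitian matrices with spectra $\mathbf a$ and $\mathbf b$. The answer is a convex polytope~\cite{Kly,KT}. If the eigenvectors are Haar distributed, $\mathbf c$ is a random point of this polytope, and the randomised Horn problem asks for its law~\cite{Zuber,CMZ}. The question makes sense on every symmetric space, whether flat, non-compact or compact. The law is always characterised by the product formula
\begin{equation}\label{pf}
\E[\phi(\mathbf c)]=\phi(\mathbf a)\,\phi(\mathbf b)\qquad\text{for all spherical functions }\phi .
\end{equation}

For $\mathbf b=(b,0,\ldots,0)$, Zhang, Kieburg and Forrester~\cite[Theorem 1]{ZKF} derived the density of $\mathbf c$ on $\mathrm{Herm}(n)$, $\mathrm{Herm}_+(n)$ and $\mathrm U(n)$. They asked for its analogue for the other classical Lie algebras in their three realisations. For sums in these Lie algebras the answer is known~\cite{Def,FILZ}. In type $A$, the rank-$1$ law is also known for every Dyson index $\beta>0$; see~\cite{FR,KMS}.

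For general $\beta$ there are no matrices, but the spherical functions survive as the Bessel functions, hypergeometric functions and Jacobi polynomials of Heckman and Opdam. Then~\eqref{pf} is the definition of $\mathbf c$, and the existence of a probability law satisfying it becomes part of the problem. Existence was conjectured by R\"osler and Voit~\cite{RV}; see~\cite{GM,Xu} for the random matrix formulations. Outside type $A$, the closest results we know are the product formulas of R\"osler~\cite{Ro07,Ro10} and of Remling and R\"osler~\cite{RR}. They allow any $\mathbf b$, but they interpolate between Grassmann manifolds and keep $\beta\in\{1,2,4\}$. We keep $\mathbf b$ of rank $1$ and let $\beta$ vary.

Let $n\ge2$, $\theta=\beta/2>0$ and $p\ge q\ge1/2$. We give the roots $\pm a_j$, $\pm a_j\pm a_k$ and $\pm2a_j$ of $BC_n$ the multiplicities $2(p-q)$, $2\theta$ and $2q-1$. Thus $q=1/2$ is type $B$, $p=q$ is type $C$, and $p=q=1/2$ is type $D$, where we record only the $|a_j|$. The classical matrix cases are as follows.
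\begin{center}
\begin{tabular}{llccc}
flat space & compact space & $\theta$ & $p$ & $q$\\\hline
real antisymmetric, size $2n$ & $\mathrm{SO}(2n)$ & $1$ & $1/2$ & $1/2$\\
real antisymmetric, size $2n+1$ & $\mathrm{SO}(2n+1)$ & $1$ & $3/2$ & $1/2$\\
quaternion anti-Hermitian & $\mathrm{Sp}(n)$ & $1$ & $3/2$ & $3/2$\\
$n\times n'$ matrices, $\beta=1,2,4$ & Grassmannian & $\beta/2$ & $\beta(n'-n+1)/2$ & $\beta/2$\\
complex symmetric & $\mathrm{Sp}(n)/\mathrm U(n)$ & $1/2$ & $1$ & $1$\\
complex antisymmetric, size $r$ & $\mathrm{SO}(2r)/\mathrm U(r)$ & $2$ & $1$ ($r$ even), $3$ ($r$ odd) & $1$
\end{tabular}
\end{center}
We label the flat, non-compact and compact geometry by $\epsilon=0,1,-1$, and use the coordinates $x_j=a_j^2$, $\sinh^2a_j$, $\sin^2a_j$, respectively. In the same way $b$ becomes $t$ and $\mathbf c$ becomes $\y$.

Write $P_{\x}(u)=\prod_j(u-x_j)$ and $\Delta(\x)=\prod_{j<k}(x_k-x_j)$, and put
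\[
m=n-1,\qquad s=p-q,\qquad \gamma=1+q-\theta,\qquad N=p+m\theta .
\]
The role of Cauchy interlacing is played by $2n-1$ auxiliary points $\e=(e_0,\ldots,e_{2m})$ in
\[
D_{\x}=\{0\le e_0\le x_1\le e_1\le e_2\le x_2\le e_3\le e_4\le x_3\le\cdots\le e_{2m}\le x_n\}.
\]
For $0<e_0<\cdots<e_{2m}$ let
\begin{equation}\label{W}
W(\e)=\frac1{\Gamma(1-\gamma)^m}\int_{e_1}^{e_2}\dv z_1\cdots\int_{e_{2m-1}}^{e_{2m}}\dv z_m\ \Delta(\z)^{2\gamma}\prod_{i=1}^m\frac{z_i^{\gamma-s}}{|P_{\e}(z_i)|^{\gamma}} .
\end{equation}
The integral converges for $\operatorname{Re}\gamma<1$, and $W$ extends to an entire function of $\gamma$. Finally, set
\begin{equation}\label{M}
M_{\x}(\e)=\frac{\Gamma(n\theta)\Gamma(N)}{\Gamma(\theta)^n\Gamma(q)^n\Gamma(s)}\,
\frac{\Delta(\e)\,|P_{\e}(0)|^{s-1}\,W(\e)}{\Delta(\x)^{2\theta+2q-2}}\prod_{j=1}^n\frac{P_{\e}(x_j)^{q-1}}{x_j^{p-1}} .
\end{equation}

\begin{theorem}[Rank-$1$ Randomised Horn Problem of Type $BC$]\label{main}
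Let $2q$ be a positive integer, $p\ge q$, $\theta>0$ and $\theta\ge q-1/2$. Let $0<x_1<\cdots<x_n$ and $t>0$, with $x_n,t<1$ if $\epsilon=-1$.

For $p>q$ and $\theta>q-1/2$, the function $M_{\x}$ is a probability density on $D_{\x}$. If $p=q$ or $\theta=q-1/2$, we use the weak limit of these laws, which exists. Draw $\e$ from this law, and draw $\omega_0,\ldots,\omega_n$ independently and uniformly from the unit sphere of $\R^{2q}$. Let $R$ be the $\R^{2q}$-valued polynomial of degree $n$ with leading coefficient $\sqrt{1+\epsilon t}\,\omega_0$ and values
$R(x_j)=\sqrt{t(1+\epsilon x_j)P_{\e}(x_j)}\,\omega_j$, and define $\y$ by
\begin{equation}\label{y}
P_{\x}(u)P_{\y}(u)=|R(u)|^2-t(1+\epsilon u)P_{\e}(u),\qquad u\in\R .
\end{equation}
Then all $y_j$ are real and nonnegative, they are at most $1$ if $\epsilon=-1$, and
\begin{equation}\label{prod}
\E[\phi(\y)]=\phi(\x)\,\phi(t,0,\ldots,0)
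\end{equation}
for all of the following functions $\phi$, normalised by $\phi(0)=1$.
\begin{enumerate}
\item (Sums, $\epsilon=0$) The Bessel functions of type $B_n$ with Dunkl parameters $p-1/2$ and $\theta$. They do not depend on $q$, so the choice $q=1/2$ covers all $p\ge1/2$ and $\theta>0$.
\item (Non-compact products, $\epsilon=1$) The Heckman--Opdam hypergeometric functions of type $BC_n$.
\item (Compact products, $\epsilon=-1$) The Jacobi polynomials of type $BC_n$.
\end{enumerate}
For $p>q$ and $\theta>q-1/2$, the joint density of $y_1<\cdots<y_n$ is
\begin{equation}\label{dens}
\frac{\Gamma(n\theta)\Gamma(N)}{\pi^{nq}\,\Gamma(\theta)^n\Gamma(s)\,t^{n(q+1)}}\,
\frac{\Delta(\y)}{\Delta(\x)^{2\theta-1}}\,
\frac{\int(\dv R)\,\delta(\Pi_{2n-1}-1)\,|\Pi(0)|^{s-1}W(\e)\,\chi_{\e\in D_{\x}}}{\prod_jx_j^{p-1}(1+\epsilon x_j)^{q-1}} .
\end{equation}
Here the leading coefficient of $R$ is fixed, of length $\sqrt{1+\epsilon t}$, and the other $n$ coefficients are integrated over $\R^{2q}$. Moreover, $\Pi=\sum_{k<2n}\Pi_ku^k$ is the Taylor polynomial at $0$ of $(|R|^2-P_{\x}P_{\y})/(t(1+\epsilon u))$, and $\e$ denotes its zeros.
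\end{theorem}

Every row of the table satisfies the hypotheses. The first three rows answer the question in~\cite{ZKF}, and Remark~\ref{boundary} describes the weak limits that occur in the table. The law of $\e$ depends neither on $t$ nor on the geometry. In the compact case the inequality $\theta\ge q-1/2$ cannot be improved.

\begin{theorem}[Sharpness in the Compact Case]\label{sharp}
Let $p\ge q$ be real and $0<\theta<q-1/2$. For $\x=(0,\ldots,0,1)$ and $t=1$, no probability law on $[0,1]^n$ satisfies~\eqref{prod} for all Jacobi polynomials.
\end{theorem}

Far from the origin, type $D$ degenerates to type $A$. This gives a rank-$2$ statement in the first two settings of~\cite{ZKF}, whose laws are the case $\theta=1$, $b_-=0$.

\begin{corollary}[Indefinite Rank-$2$ Perturbations in Type $A$]\label{typeA}
Let $\theta>0$, $\mathbf a\in\R^n$ and $\mathbf b=(b_+,0,\ldots,0,b_-)$ with $b_+\ge0\ge b_-$. There is a compactly supported probability law on $\R^n$ satisfying~\eqref{pf} for all Heckman--Opdam functions of type $A$ with parameter $\theta$. The same is true for the Bessel functions of type $A$.
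\end{corollary}

Section~\ref{S2} proves the compact case for $\theta>q$. It combines the Dixon--Anderson density~\cite{And}, a Jacobi version of the diffusion of two consecutive minors due to Adler, Nordenstam and van Moerbeke~\cite{ANvM}, and a kernel on the simplex studied by Griffiths and Span\`o~\cite{GS}. Section~\ref{S3} treats $\theta\le q$, where~\eqref{W} diverges and the sign of its continuation is the main difficulty. For a closely related, M\"obius covariant Coulomb gas integral, Feng, Liu, Peltola and Wu~\cite[Theorem 1.5]{FLPW} proved positivity for $\kappa=4/\gamma\in(8/3,8)$ by means of Schramm--Loewner evolutions. Their result suggests the range $\gamma<3/2$. Our integral has an additional free charge at the origin, and we treat it by a maximum principle. Section~\ref{S4} deduces the other two geometries and Corollary~\ref{typeA}.

Throughout, $(\dv\,\cdot)$ denotes Lebesgue measure, $\chi$ an indicator function and $(a)_k$ the rising factorial. The letter $C$ stands for constants that may change from line to line.

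\section{Multiplicative Horn Problem on the Compact Spaces}\label{S2}

The univariate case is a useful guide. For $n=1$ we have $e_0=x(1-r^2)$ with $r^2\sim\mathrm{Beta}(q,s)$, and~\eqref{y} at $\epsilon=-1$, $u=1$ reads
\[
1-y=\big|\sqrt{(1-x)(1-t)}\,\omega_0+r\sqrt{xt}\,\omega_1\big|^2 .
\]
Then~\eqref{prod} is Koornwinder's product formula for Jacobi polynomials~\cite{Ko74}. For general $n$ we show that averaging over $\y$ is a triangular operator commuting with the Jacobi differential operator. In this section $p>q$ and $\theta>q$.

\subsection{Jacobi Polynomials and Interlacing}

Let $\sigma(u)=u(1-u)$ and $\ell(u)=p-(p+q)u$. The operator
\[
L=\sum_{j}\Big(\sigma(x_j)\partial_j^2+\ell(x_j)\partial_j+2\theta\sum_{k\ne j}\frac{\sigma(x_j)}{x_j-x_k}\,\partial_j\Big)
\]
is symmetric for the weight $J_{p,q}(\x)=\Delta(\x)^{2\theta}\prod_jx_j^{p-1}(1-x_j)^{q-1}$ on ordered points of $[0,1]$. We use the following standard facts; see~\cite{HS} and~\cite[\S4.4]{Ko15}. For partitions with at most $n$ parts, write $\mu\le\lambda$ if $\mu_1+\cdots+\mu_k\le\lambda_1+\cdots+\lambda_k$ for all $k$. The Jacobi polynomials $\Phi_\lambda$ form an orthogonal basis for $J_{p,q}$, and $\Phi_\lambda$ is a combination of the monomial symmetric polynomials $\mathsf m_\mu$ with $\mu\le\lambda$. Its coefficients are rational in $(p,q,\theta)$ and regular for $p\ge q\ge1/2$, $\theta>0$. Its part of top degree is a nonzero multiple of the Jack polynomial $\mathsf J_\lambda$, and
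\begin{equation}\label{eig}
L\Phi_\lambda=-\sum_i\lambda_i\big(\lambda_i-1+p+q+2\theta(n-i)\big)\,\Phi_\lambda .
\end{equation}
Each eigenvalue occurs finitely often. Summation by parts shows that the eigenvalues for $\mu<\lambda$ and for $\lambda$ are different.

We also need the Dixon--Anderson density~\cite{And}. If $\nu_0<\cdots<\nu_r$ and $\xi$ is Dirichlet distributed with parameters $\kappa_0,\ldots,\kappa_r$, then the zeros $\x$ of $\sum_i\xi_i/(u-\nu_i)$ interlace the $\nu_i$ and have the density
\begin{equation}\label{DA}
\frac{\Gamma(\sum_i\kappa_i)}{\prod_i\Gamma(\kappa_i)}\,
\frac{\Delta(\x)\prod_i|P_{\x}(\nu_i)|^{\kappa_i-1}}{\prod_{i<j}(\nu_j-\nu_i)^{\kappa_i+\kappa_j-1}} .
\end{equation}

\begin{lemma}[Two Interlacing Steps]\label{two}
Let $w$ and $(w_0',\ldots,w_n',w_1'',\ldots,w_m'')$ be independent Dirichlet vectors. The parameter is $\theta$ for each of $w_1,\ldots,w_n$, it is $s$ for $w_0'$, $q$ for the other $w_j'$, and $\theta-q$ for each $w_i''$. Define $\z$ and $\e$ by
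\begin{equation}\label{sample}
\frac{P_{\z}(u)}{P_{\x}(u)}=\sum_{j=1}^n\frac{w_j}{u-x_j},\qquad
\frac{P_{\e}(u)}{uP_{\x}(u)P_{\z}(u)}=\frac{w_0'}u+\sum_{j=1}^n\frac{w_j'}{u-x_j}+\sum_{i=1}^m\frac{w_i''}{u-z_i}.
\end{equation}
Then $\e$ has the density $M_{\x}$. The joint moments of the coefficients of $P_{\e}$ are rational in $(p,q,\theta)$, with denominators of the form $(n\theta)_k(N)_l$.
\end{lemma}

\begin{proof}
Apply~\eqref{DA} twice. The factors $|x_j-z_i|^{\theta-1}$ cancel, and integration over $\z$ gives~\eqref{M}. Given $\z$, a moment is a symmetric polynomial in $\z$, hence a polynomial in $w$. The formula for Dirichlet moments gives the last claim.
\end{proof}

Put $\rho_j=P_{\e}(x_j)/(x_jP_{\x}'(x_j)^2)$. By~\eqref{sample} we have $\rho_j=w_jw_j'$, so
\begin{equation}\label{rhomom}
\E\Big[\prod_j\rho_j^{k_j}\Big]=\frac{\prod_j(\theta)_{k_j}(q)_{k_j}}{(n\theta)_k(N)_k},\qquad k=\sum_jk_j .
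\end{equation}

The next two observations hold for every $\e\in D_{\x}$ and do not involve its law. First, by interlacing, $\alpha_j=\prod_{i=1}^m(x_j-e_{2i-1})/P_{\x}'(x_j)$ and $\alpha_j'=\prod_{i=1}^m(x_j-e_{2i})/P_{\x}'(x_j)$ are probability vectors. After absorbing the sign of $P_{\x}'(x_j)$ into $\omega_j$, Lagrange interpolation gives
\begin{equation}\label{R}
\frac{R(u)}{P_{\x}(u)}=\sqrt{1+\epsilon t}\,\omega_0+\sum_{j=1}^n\frac{\sqrt{tx_j(1+\epsilon x_j)\rho_j}}{u-x_j}\,\omega_j,
\qquad \rho_j=\frac{x_j-e_0}{x_j}\,\alpha_j\alpha_j'\le1 .
\end{equation}
Second, the right side of~\eqref{y} is monic of degree $2n$ and vanishes at each $x_j$, so $P_{\y}$ is well defined. Let $\e$ be an interior point of $D_{\x}$, and pick any $z_i\in(e_{2i-1},e_{2i})$. At $0,z_1,\ldots,z_m$ we have $P_{\e}<0$ and hence $P_{\x}P_{\y}>0$. For $\epsilon=-1$ we also have $P_{\y}(1)\ge0$. Therefore
\begin{equation}\label{inter}
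0<y_1<z_1<y_2<\cdots<z_m<y_n,\qquad\text{and }y_n\le1\text{ if }\epsilon=-1 .
\end{equation}
By continuity, $\y$ lies in the range claimed in Theorem~\ref{main} for all $\e\in D_{\x}$.

The last ingredient is a lift of $L$ to two interlacing levels. Let $\zeta=(0,z_1,\ldots,z_m,1)$ and $\kappa=(p,\theta,\ldots,\theta,q)$, both indexed by $0,\ldots,n$. For $\xi$ in the open simplex, let $\x$ be the zeros of $g(u)=\sum_i\xi_i/(u-\zeta_i)$. The operators
\[
\Lambda_{ij}=\xi_i\xi_j(\partial_{\xi_i}-\partial_{\xi_j})^2+(\kappa_i\xi_j-\kappa_j\xi_i)(\partial_{\xi_i}-\partial_{\xi_j})
\]
are symmetric on polynomials for the Dirichlet law with parameters $\kappa$.

\begin{lemma}[Two-Level Form of $L$]\label{lift}
Let $L'$ be the operator $L$ in the $m$ variables $\z$, with $(p,q)$ replaced by $(p+\theta,q+\theta)$. Put $\varsigma(u,v)=u+v-2uv$. Then
\[
\cL=L'+\sum_{0\le i<j\le n}\frac{\varsigma(\zeta_i,\zeta_j)}{(\zeta_i-\zeta_j)^2}\,\Lambda_{ij}
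\]
acts as $L$ on functions of $\x$.
\end{lemma}

\begin{proof}
Define $Q$ by $\cL(f_1f_2)=f_1\cL f_2+f_2\cL f_1+2Q(f_1,f_2)$. With $A_i=\xi_i/((u-\zeta_i)(v-\zeta_i))$,
\begin{equation}\label{Q}
Q(g(u),g(v))=\sum_{i,j}\zeta_i(1-\zeta_j)A_iA_j
=\frac{[ug(u)-vg(v)]\,[(1-u)g(u)-(1-v)g(v)]}{(u-v)^2}.
\end{equation}
At $v=x_k$ this equals $\sigma(u)g(u)^2/(u-x_k)^2$. Implicit differentiation of $g(x_k)=0$ now gives $Q(x_j,x_k)=\delta_{jk}\sigma(x_k)$, as for $L$.

It remains to compute $\cL x_k$. Put
\[
h(u)=\sum_i\frac{\kappa_i}{u-\zeta_i}=\frac{\ell(u)}{\sigma(u)}+\sum_{i=1}^m\frac\theta{u-z_i}.
\]
By partial fractions in $\zeta_j$, the $\Lambda$-terms contribute to the coefficient of $\xi_i$ in $\cL g(u)$ the amount
\[
\frac1{(u-\zeta_i)^2}\Big[\varsigma(\zeta_i,u)\Big(h(u)-\frac{\kappa_i}{u-\zeta_i}\Big)-2\sigma(\zeta_i)\sum_{j\ne i}\frac{\kappa_j}{\zeta_i-\zeta_j}\Big].
\]
We add the contribution of $L'$ and use $\varsigma(v,u)=2\sigma(v)+\sigma'(v)(u-v)=2\sigma(u)-\sigma'(u)(u-v)$. This gives
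\[
\cL g=\sum_i\xi_i\Big[\frac{2(1-\theta)\sigma(\zeta_i)}{(u-\zeta_i)^3}+\frac{h(u)\varsigma(\zeta_i,u)-\ell(\zeta_i)}{(u-\zeta_i)^2}\Big]
=(1-\theta)(\sigma g)''+(\ell g)'-h\,(2\sigma g'+\sigma'g).
\]
Applying $\cL$ to $g(x_k)=0$ and using~\eqref{Q}, we find at $u=x_k$
\[
\cL x_k=-\frac{\cL g}{g'}+2\sigma'+\sigma\frac{g''}{g'}
=\theta\Big(2\sigma'+\sigma\frac{g''}{g'}\Big)-\ell+2\sigma h .
\]
Here $g''/g'=2\sum_{j\ne k}(x_k-x_j)^{-1}-2\sum_i(x_k-z_i)^{-1}-2\sigma'/\sigma$. Hence $\cL x_k=Lx_k$.
\end{proof}

\subsection{Proof of~\eqref{prod} and~\eqref{dens} for $\theta>q$}

For a symmetric polynomial $f$ write $T^\epsilon_tf(\x)=\E[f(\y)]$. The construction makes sense for every real $\epsilon$ with $1+\epsilon t>0$ and $1+\epsilon x_n>0$. Averaging over the $\omega_j$ removes all square roots, so $T^\epsilon_tf(\x)$ is a polynomial in $(\epsilon,t)$ of bounded degree. By Lemma~\ref{two} it is continuous in $\x$ and rational in $(p,\theta)$.

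\subsubsection*{Step 1: Change of Variables}

Fix $\omega_0$ and write $R(x_j)=\sqrt{r_j}\,\omega_j$. Let $G$ be the part of degree less than $2n$ of $|R|^2-P_{\x}P_{\y}$. The map $\Pi\mapsto G$ is linear and triangular with diagonal $t$, so
\[
\Delta(\e)(\dv\e)=\delta(\Pi_{2n-1}-1)(\dv\Pi)=t^{-2n}\delta(\Pi_{2n-1}-1)(\dv G).
\]
Divide $|R|^2-P_{\x}P_{\y}$ by $P_{\x}$. The remainder takes the values $r_j$ at $x_j$, and the quotient is $-P_{\y}$ plus a function of $R$. For fixed $\omega_j$ this gives $(\dv G)=\Delta(\x)^{-1}\Delta(\y)(\dv\mathbf r)(\dv\y)$. Polar coordinates give
\[
\prod_jr_j^{q-1}\dv r_j\,\dv\omega_j=\big(\Gamma(q)\pi^{-q}\big)^n\Delta(\x)^{2q}(\dv R),
\]
where $\dv\omega_j$ is the uniform probability measure. Since $r_j=t(1+\epsilon x_j)P_{\e}(x_j)$, the density~\eqref{M} turns into~\eqref{dens}. This step is valid for every $\epsilon$, and whenever $M_{\x}$ is a probability density.

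\subsubsection*{Step 2: Commutation with $L$}

Let $\epsilon=-1$. Draw $\x$ with density proportional to $J_{p,q}$ and, independently, $t\sim\mathrm{Beta}(N,q)$. Keep the variables $\z$ of~\eqref{W}, and put $F=P_{\x}P_{\y}-|R|^2$. Then $\delta(\Pi_{2n-1}-1)=t\,\delta(F(1))$, and $F=t(u-1)\Pi$ on the support of this delta function. Also, $(1-t)^{q-1}\dv t\,\dv\omega_0$ is proportional to Lebesgue measure for the leading coefficient of $R$. All powers of $t$ cancel, and by Step~1 the joint density of $(\x,\y,\z,R)$ is proportional to
\begin{equation}\label{joint}
\Delta(\x)\Delta(\y)\Delta(\z)^{2\gamma}\,\delta(F(1))\,F(0)^{s-1}\prod_{i=1}^mF(z_i)^{-\gamma}z_i^{\gamma-s}(1-z_i)^{\gamma}.
\end{equation}

This law has a second description. Take the following independent variables:
\begin{itemize}
\item $\z$ with density proportional to $J_{p+\theta,q+\theta}$;
\item two Dirichlet vectors $\xi,\eta$ with parameters $\kappa$;
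\item $v_0,\ldots,v_m$ in the unit ball of $\R^{2q}$, with densities proportional to $(1-|v_i|^2)^{\kappa_i-q-1}$, and $v_n$ uniform on the unit sphere.
\end{itemize}
Define
\[
\frac{P_{\x}}{P_\zeta}=\sum_i\frac{\xi_i}{u-\zeta_i},\qquad
\frac{P_{\y}}{P_\zeta}=\sum_i\frac{\eta_i}{u-\zeta_i},\qquad
\frac R{P_\zeta}=\sum_i\frac{\sqrt{\xi_i\eta_i}\,v_i}{u-\zeta_i},\qquad
1-t=\Big|\sum_i\sqrt{\xi_i\eta_i}\,v_i\Big|^2 .
\]
With $E_i=P_{\x}(\zeta_i)P_{\y}(\zeta_i)$ we have $1-|v_i|^2=F(\zeta_i)/E_i$ and $\prod_i(\dv v_i)=\Delta(\zeta)^{2q}\prod_iE_i^{-q}(\dv R)$. When we multiply by the densities~\eqref{DA} of $\x$ and $\y$, the $E_i$ cancel and we obtain~\eqref{joint}. The domains agree as well. One inclusion is~\eqref{inter}. For the other, $0<t<1$ almost surely by the Cauchy--Schwarz inequality, and the signs $F(x_j)\le0<F(0),F(z_i)$ force $\e\in D_{\x}$ and $e_{2i-1}<z_i<e_{2i}$.

The characteristic function of $v_i$ at $\varpi\in\R^{2q}$ is ${}_0F_1(\kappa_i;-|\varpi|^2/4)$. Multiplying these series, we get
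\[
K_k(\xi,\eta):=\E\big[(1-t)^k\,\big|\,\z,\xi,\eta\big]=k!\,(q)_k\sum_{l_0+\cdots+l_n=k}\ \prod_i\frac{(\xi_i\eta_i)^{l_i}}{l_i!\,(\kappa_i)_{l_i}} .
\]
Up to a constant, this is the kernel~\cite[(2.3)]{GS}. Apart from a multiple of the monomial $\xi^l$ itself, $\Lambda_{ij}\xi^l$ consists of $l_i(l_i-1+\kappa_i)\,\xi^l\xi_j/\xi_i$ and the same term with $i$ and $j$ exchanged. It follows that $\Lambda_{ij}^{\xi}K_k=\Lambda_{ij}^{\eta}K_k$.

Let $f_1,f_2$ be symmetric polynomials. Then $f_1(\x)$ and $f_2(\y)$ are polynomials in $(\z,\xi)$ and $(\z,\eta)$. Lemma~\ref{lift} and the symmetry of $L'$ and $\Lambda_{ij}$ give
\[
\E\big[(Lf_1)(\x)\,f_2(\y)\,(1-t)^k\big]=\E\big[f_1(\x)\,(Lf_2)(\y)\,(1-t)^k\big].
\]
Here the singular coefficients of $\cL$ are integrable, and there are no boundary terms, because $\theta>1/2$ and $p,q\ge1/2$. Since $k$ is arbitrary, $\langle Lf_1,T^{-1}_tf_2\rangle=\langle f_1,T^{-1}_tLf_2\rangle$ in $L^2(J_{p,q})$ for each $t\in(0,1)$. So $T^{-1}_t\Phi_\lambda$ is orthogonal to all Jacobi polynomials with a different eigenvalue. It is therefore a finite combination of those with the same eigenvalue.

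\subsubsection*{Step 3: Triangularity}

The substitution $(\x,t,\epsilon)\to(c\x,ct,\epsilon/c)$ sends $\y$ to $c\y$. Hence
\begin{equation}\label{hom}
T^\epsilon_t\mathsf m_\lambda(\x)=\sum_{j,k}\epsilon^jt^kf_{jk}(\x),\qquad f_{jk}\text{ homogeneous of degree }|\lambda|+j-k .
\end{equation}
For $\epsilon=-1$ this is a symmetric polynomial in $\x$, by Step~2. Separating powers of $t$ and degrees, we see that every $f_{jk}$ is one.

Now take $\epsilon=1$ and $v\ge1$. By~\eqref{R}, $|R(-v)|\le(\sqrt{1+t}+n\sqrt t)\,|P_{\x}(-v)|$. By interlacing, $v|P_{\e}(-v)|\le P_{\x}(-v)^2$. So~\eqref{y} gives $\prod_j(v+y_j)\le C\prod_j(v+x_j)$, with $C$ depending only on $n$ and $t$. For $x_1\ge1$, the choice $v=x_{n-k+1}$ yields
\[
y_n\cdots y_{n-k+1}\le C\,x_n\cdots x_{n-k+1},\qquad k=1,\ldots,n .
\]
Thus $|T^1_t\mathsf m_\lambda(\x)|\le Cx_n^{\lambda_1}\cdots x_1^{\lambda_n}$, and the total degree of $T^1_t\mathsf m_\lambda$ in the last $k$ variables is at most $\lambda_1+\cdots+\lambda_k$. Consequently the $f_{jk}$ contain only $\mathsf m_\mu$ with $\mu\le\lambda$.

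It follows that $T_t^{-1}\Phi_\lambda$ is a combination of the $\Phi_\mu$ with $\mu\le\lambda$. By Step~2 and~\eqref{eig}, it is a multiple of $\Phi_\lambda$. As $\x\to0$, equations~\eqref{y} and~\eqref{R} give $P_{\y}\to u^{m}(u-t)$, so the multiple is $\Phi_\lambda(t,0,\ldots,0)$. This is~\eqref{prod} in the compact case.

\section{Continuation in the Dyson Index}\label{S3}

For $\theta<q$, some Dirichlet parameters in Lemma~\ref{two} are negative. The case of one integration variable shows why $W$ can remain positive. There we average the completely monotone function $z^{-s}(1-e_0/z)^{-\gamma}$ against a symmetric beta weight. On $[-1,1]$ the even moments of that weight are $(1/2)_k/(3/2-\gamma)_k$, which stay positive up to $\gamma=3/2$, that is, down to $\theta=q-1/2$.

In the next two subsections $q\ge1/2$ is real and $s>0$.

\subsection{Convergence}

For $j\ge1$ let $\delta_j=\min_{l\ne j}|e_j-e_l|$. For $\gamma\notin\mathbb Z$, the continuation of~\eqref{W} is obtained in the usual way. We integrate $z_i$ over the truncated interval
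\begin{equation}\label{trunc}
[\,e_{2i-1}+\delta_{2i-1}/3,\ e_{2i}-\delta_{2i}/3\,],
\end{equation}
and add the integrals over the circles of radius $\delta_j/3$ around the two endpoints $e_j$, with coefficients depending only on $\gamma$. On such a circle, each factor of the integrand is comparable in modulus to its values on the adjacent piece of~\eqref{trunc} of length $\delta_j/6$. Hence
\begin{equation}\label{tilde}
|W(\e)|\le C\,\widetilde W(\e),
\end{equation}
where $\widetilde W$ is the integral of the modulus of the integrand over the intervals~\eqref{trunc}. The constant is independent of $\e$ and locally bounded in $\gamma\notin\mathbb Z$.

\begin{lemma}[Continuation of the Moments]\label{conv}
For $0<\operatorname{Re}\gamma<3/2$, the function $M_{\x}$ is integrable on $D_{\x}$. The moments of the coefficients of $P_{\e}$ are still given by the rational functions of Lemma~\ref{two}. In particular, the total mass is $1$.
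\end{lemma}

\begin{proof}
It suffices to bound $\int|M_{\x}|(\dv\e)$ locally uniformly in $\gamma\ne1$. Cauchy's formula then extends the bound to $\gamma=1$, and the moments are holomorphic in the strip. We use~\eqref{tilde}, and may take $\gamma$ real. The integrand is then a product of powers of distances between the points
\[
0<e_0<x_1<e_1<z_1<e_2<x_2<e_3<z_2<e_4<\cdots<x_n .
\]
Say that a gap between neighbours has depth $k$ if it lies in $(2^{-k-1},2^{-k}]$, and split the domain into cells according to the depths of all gaps. A \emph{block} at level $k$ is a maximal string of at least two points joined by gaps of depth at least $k$. From some level $k_0(\x)$ on, a block contains at most one of the fixed points $0,x_1,\ldots,x_n$. Every distance is comparable to the largest gap it spans. So a cell contributes at most
\[
C\prod_{k\ge k_0}\ \prod_{B\text{ at level }k}2^{-\deg B},
\]
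where $\deg B$ is $|B|-1$ plus the sum of the exponents of the distances within $B$.

By~\eqref{trunc}, if $e_j$ shares a block with its neighbour $z_i$ at level $k$, then it shares a block with another $e_l$ at level $k-2$. Blocks with exactly one $e$-point and one $z$-point therefore occur at boundedly many levels. We list the remaining blocks. The block $\{0,e_0\}$ has degree $s$, and $\{e_{2i-1},z_i,e_{2i}\}$ has degree $3-2\gamma$. A block consisting of one $x_j$, of $A$ points of $\e$ and of $A'$ points of $\z$ has degree $\binom A2+qA+A'+\gamma A'(A'-1-A)$:
\[
\begin{array}{c|ccccccc}
(A,A')&(1,0)&(2,0)&(2,1)&(2,2)&(3,1)&(3,2)&(4,2)\\\hline
\deg&q&1{+}2q&2{+}2q{-}2\gamma&3{+}2q{-}2\gamma&4{+}3q{-}3\gamma&5{+}3q{-}4\gamma&8{+}4q{-}6\gamma
\end{array}
\]
All these degrees are positive for $q\ge1/2$ and $\gamma<3/2$. The contribution of a cell thus decays exponentially in its largest depth, and the sum over the cells converges.
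\end{proof}

\subsection{Positivity}

\begin{proposition}[Positivity of the Continued Integral]\label{pos}
If $\gamma<3/2$ and $s>0$, then $W(\e)>0$ for all $0<e_0<\cdots<e_{2m}$.
\end{proposition}

For $\gamma<1$ this is clear. For $\gamma=1$, $W$ is a sum of positive terms, in which each $z_i$ sits at an endpoint of its interval. Let $1<\gamma<3/2$. We use induction on $m$, starting from $W=1$ for $m=0$. Put
\[
e_j=\exp(2\tau_j),\qquad g_j=\tau_j-\tau_{j-1},\qquad
\psi(\tau)=\Delta(\e)^\gamma\,W(\e)\prod_je_j^{-m\gamma/2}.
\]
The function $\psi$ is real and smooth on the cone $\mathcal C=\{g_1,\ldots,g_{2m}>0\}$. With $\nu=2-2s-\gamma$, define $\mu_j=\gamma(j-m)$ for even $j$ and $\mu_j=\gamma(j-m)+\nu$ for odd $j$, where $0\le j\le2m$.

\subsubsection*{Step 1: A Schr\"odinger Equation}

We claim that
\begin{equation}\label{pde}
H_\tau\psi=|\mu|^2\psi,\qquad H_\tau=\nabla^2-\sum_{j<l}\frac{2\gamma(\gamma-1)}{\sinh^2(\tau_j-\tau_l)} .
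\end{equation}
Put $z_i=\exp(2\upsilon_i)$ and $\mathcal S(\tau)=\prod_{j<l}\sinh^\gamma(\tau_l-\tau_j)$. Up to a constant,
\[
\psi=\int(\dv\upsilon)\,\Psi(\tau,\upsilon)\,\mathcal S(\upsilon)\exp\Big(\nu\sum_i\upsilon_i\Big),\qquad
\Psi=\frac{\mathcal S(\tau)\mathcal S(\upsilon)}{\prod_{i,j}|\sinh(\upsilon_i-\tau_j)|^\gamma}.
\]
The kernel identity of the Sutherland model~\cite{Sen,Lan} states that $(H_\tau-H_\upsilon)\Psi=\frac13\gamma^2(r^3-r)\Psi$, where $r$ is the number of $\tau$-variables minus the number of $\upsilon$-variables. It follows by differentiation from the addition formula for $\coth$. Here $r=m+1$. The same identity with a single set of variables shows that $\mathcal S(\upsilon)\exp(\nu\sum\upsilon_i)$ is an eigenfunction of $H_\upsilon$, with eigenvalue $\frac13\gamma^2(m^3-m)+m\nu^2$. The two constants add up to $|\mu|^2$. For $\gamma<-2$ we can integrate by parts without boundary terms and obtain~\eqref{pde}. It holds for all $\gamma$ by analytic continuation.

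\subsubsection*{Step 2: Behaviour at Infinity}

For two of the intervals, say $A<z<B<A'<z'<B'$, two cross-ratio inequalities give
\[
\frac{(A'-B)(z'-z)}{(A'-z)(z'-B)}\cdot\frac{(B'-A)(z'-z)}{(B'-z)(z'-A)}\cdot(A'-A)(B'-B)\le A'B' .
\]
Also $z(A-e_0)(B-e_0)/(z-e_0)\le AB$. Hence $\Delta(\e)^\gamma$ times the integrand of~\eqref{W} is at most
\begin{equation}\label{maj}
\prod_{i=1}^m(e_{2i-1}e_{2i})^{\gamma i}\,z_i^{-s}\Big(\frac1{z_i-e_{2i-1}}+\frac1{e_{2i}-z_i}\Big)^{\gamma}.
\end{equation}
We use $z_i\ge e_{2i-1}$, integrate over~\eqref{trunc} and apply~\eqref{tilde}. This gives
\begin{equation}\label{bound}
|\psi|\le C\exp(\mu\cdot\tau)\prod_{j=1}^{2m}\Big(\frac{\delta_j}{e_j}\Big)^{1-\gamma}
\le C\exp(\mu\cdot\tau)\prod_{j=1}^{2m}\min(1,g_j)^{2-2\gamma}.
\end{equation}
The singularities on the right are integrable, since $\gamma<3/2$.

Now let all $g_j\to\infty$. Where all $z_i/e_{2i-1}$ are bounded, the integrand is asymptotic to $\prod_i(e_{2i-1}e_{2i})^{\gamma i}z_i^{-s}(z_i-e_{2i-1})^{-\gamma}$. By~\eqref{maj}, the part of the contours where some $|z_i|>Ke_{2i-1}$ contributes $O(K^{1-\gamma})$ to $\exp(-\mu\cdot\tau)\psi$. Therefore
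\begin{equation}\label{deep}
\exp(-\mu\cdot\tau)\,\psi\longrightarrow
\Big(\frac1{\Gamma(1-\gamma)}\int_1^\infty\frac{\dv z}{z^s(z-1)^\gamma}\Big)^m=\Big(\frac{\Gamma(s+\gamma-1)}{\Gamma(s)}\Big)^m>0,
\end{equation}
where the integral is continued in $\gamma$.

\subsubsection*{Step 3: Behaviour at the Walls}

Let $e_{j-1},e_j\to e_*$ while the other points stay apart, and put $d=e_j-e_{j-1}$. We claim that, locally uniformly,
\begin{equation}\label{wall}
d^{2\gamma-1}W(\e)\longrightarrow c_j\,e_*^{\gamma-s}\prod_{l\ne j-1,j}|e_*-e_l|^{-\gamma}\;W\big(\e\setminus\{e_{j-1},e_j\}\big),\qquad c_j>0 .
\end{equation}
In each case one integration variable is confined near $e_*$. Its interaction with the other $z_i$ cancels that of $e_{j-1}$ and $e_j$.

If $j$ is even, an interval of integration collapses. The beta integral gives $c_j=\Gamma(1-\gamma)/\Gamma(2-2\gamma)$, a quotient of two negative numbers.

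If $j\ge3$ is odd, two intervals meet. Let $v,v'$ be the distances of their variables from $(e_{j-1}+e_j)/2$. On the contours $v,v'\ge d/6$, and the integrand is
\[
O\big((v+v')^{2\gamma}(vv')^{-2\gamma}\big)=O\big(v^{-2\gamma}+v'^{-2\gamma}\big).
\]
After multiplication by $d^{2\gamma-1}$, the region $v,v'>Kd$ contributes $O(K^{1-2\gamma})$, and the region $v,v'<1/K$ contributes $O(1/K)$. In each of the two remaining regions, one variable is within $Kd$ of the meeting point and the other is at distance at least $1/K$. Let $d\to0$ and then $K\to\infty$. In both regions the first variable produces the factor
\[
c_j=\frac1{\Gamma(1-\gamma)}\int_0^\infty\frac{\dv v}{v^\gamma(1+v)^\gamma}=\frac{\Gamma(2\gamma-1)}{\Gamma(\gamma)}>0 .
\]
The two integrals over the second variable add up to the integral over the merged interval. For $j=1$ only $z_1$ is involved, the integrand is $O(v^{-2\gamma})$, and we get the same constant.

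This proves~\eqref{wall}. By the induction hypothesis, $\psi>0$ near each boundary point of $\mathcal C$ at which exactly one $g_j$ vanishes.

\subsubsection*{Step 4: The Maximum Principle}

Let $\psi_-=\max(-\psi,0)$. Since $\gamma(\gamma-1)>0$, equation~\eqref{pde} and Kato's inequality give
\begin{equation}\label{kato}
\nabla^2\psi_-\ge|\mu|^2\psi_-
\end{equation}
as distributions on $\mathcal C$. Suppose first that $s\ne1$. The differences $\mu_j-\mu_{j-1}$ equal $2-2s$ or $2\gamma-2+2s$, so $\mu$ does not lie on the closed cone $\partial\mathcal C$. Hence there is $r_0\in(0,|\mu|)$ with $\mu\cdot\tau\le r_0|\tau|$ on $\partial\mathcal C$. By~\eqref{deep}, $\psi_-$ is supported within a bounded distance of $\partial\mathcal C$. Fix $r\in(r_0,|\mu|)$. By~\eqref{bound}, $\psi_-\exp(-r|\tau|)$ is integrable against every polynomial.

Put $\varphi=\Delta(\tau)\exp(-r\sqrt{1+|\tau|^2})$. The polynomial $\Delta(\tau)$ is harmonic and homogeneous. The radial factor $f$ satisfies $f'\le0$ and $f''\le r^2f$. So $\nabla^2\varphi\le r^2\varphi$ on $\mathcal C$. Choose a smooth $\vartheta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
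\[
\vartheta_\eta=\vartheta(\eta|\tau|)\prod_{j<l}\Big(1-\vartheta\Big(\frac{g_j+g_l}\eta\Big)\Big),\qquad 0<\eta<1 .
\]
By Step~3, the supports of $\psi_-$ and $\vartheta_\eta$ meet in a compact subset of $\mathcal C$. We may therefore test~\eqref{kato} against $\varphi\vartheta_\eta$:
\[
(|\mu|^2-r^2)\int\psi_-\varphi\,\vartheta_\eta\le\int\psi_-\big(2\nabla\varphi\cdot\nabla\vartheta_\eta+\varphi\nabla^2\vartheta_\eta\big).
\]
Where the factor indexed by $(j,l)$ is differentiated, we have $g_j,g_l\le2\eta$. As $g_jg_l$ divides $\Delta(\tau)$, this compensates all negative powers of $\eta$. The bracket on the right is thus bounded by a fixed polynomial times $\exp(-r|\tau|)$, and it tends to $0$ pointwise as $\eta\to0$. Dominated convergence gives $\psi_-=0$.

So $\psi\ge0$, and by continuity this holds for $s=1$ as well. The strong maximum principle, with~\eqref{pde} and~\eqref{deep}, gives $\psi>0$. This proves Proposition~\ref{pos}.

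\subsection{Completion of the Compact Case and Proof of Theorem~\ref{sharp}}

By Lemmas~\ref{two} and~\ref{conv} and Proposition~\ref{pos}, $M_{\x}$ is a probability density whenever $p>q$ and $\theta>q-1/2$. The moments of the coefficients of $P_{\e}$ are rational functions without poles for $\theta,N>0$, and $D_{\x}$ is compact. Hence the weak limits in Theorem~\ref{main} exist, and their moments are given by the same functions. For $\phi=\Phi_\lambda$, both sides of~\eqref{prod} are rational in $(p,\theta)$, and they agree for $p,\theta>q$. They therefore agree in the whole range. Formula~\eqref{dens} follows from Step~1 of Section~\ref{S2}.

\begin{remark}\label{boundary}
For $p=q$ we have $e_0=0$ almost surely, because $\E[P_{\e}(0)]$ contains the factor $s$. If also $\theta\ge q$, the description~\eqref{sample} remains valid, with the Dirichlet components of parameter zero set to zero.

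The other boundary cases in the table have $p=q=\theta+1/2$. There~\eqref{rhomom} and the duplication formula show that $(\sqrt{\rho_j})_j$ is Dirichlet distributed with all parameters $2\theta$. Thus $\sum_j\sqrt{\rho_j}=1$, and the Cauchy--Schwarz inequality forces $\alpha_j=\alpha_j'=\sqrt{\rho_j}$ in~\eqref{R}. Hence
\[
P_{\e}(u)=u\,P_{\x}(u)^2\Big(\sum_j\frac{\alpha_j}{u-x_j}\Big)^2,\qquad\alpha\sim\mathrm{Dirichlet}(2\theta,\ldots,2\theta).
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $\mathcal E$ be the linear functional on symmetric polynomials with $\mathcal E[\Phi_\lambda]=\Phi_\lambda(1,0,\ldots,0)^2$. Its value on a fixed polynomial is rational in $(p,q,\theta)$. We may therefore compute it for integer $2q$ and $p,\theta>q$.

Let $\x\to(0,\ldots,0,1)$ and $t\to1$. Then $R\to0$ by~\eqref{R}, and~\eqref{y} and~\eqref{sample} give
\[
P_{\y}(u)=u^{m}(u-z)(u-1)\Big(\frac{\eta_0}u+\frac{\eta_1}{u-z}+\frac{\eta_2}{u-1}\Big).
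\]
Here $z\sim\mathrm{Beta}(m\theta,\theta)$ and $\eta\sim\mathrm{Dirichlet}(N-\theta,\theta-q,q)$ are independent. So $\mathcal E$ vanishes on the third elementary symmetric polynomial. The polynomials $A=\sum_{i<j}y_iy_j$ and $B=\prod_i(1-y_i)$ take the values $z\eta_0$ and $(1-z)\eta_2$. Hence, for all parameters,
\[
\mathcal E[A^jB^{k-j}]=\frac{(m\theta)_j(\theta)_{k-j}}{(n\theta)_k}\,\frac{(N-\theta)_j(q)_{k-j}}{(N)_k}.
\]

Suppose that $\mathcal E$ is given by a probability law on $[0,1]^n$. Almost surely at most two coordinates are nonzero, so $\sqrt A+\sqrt B\le1$ by the Cauchy--Schwarz inequality. Hence $\sum_j\binom{2k}{2j}\mathcal E[A^jB^{k-j}]\le1$. All terms are positive, and by Stirling's formula those with $k/3\le j\le2k/3$ are of exact order $k^{q-\theta-3/2}$. The sum is therefore unbounded if $\theta<q-1/2$, a contradiction.
\end{proof}

\section{Non-compact and Additive Horn Problems}\label{S4}

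In one variable, Jacobi polynomials continue in their degree to Jacobi functions, and these scale to Bessel functions. The same route works for $n$ variables, because the law of $\e$ does not depend on the geometry. For the continuation we follow R\"osler~\cite[proof of Theorem 4.1]{Ro10}.

\subsection{Proof of~\eqref{prod} for $\epsilon=1$ and $\epsilon=0$}\label{S41}

Let $\mathcal F(\lambda;\mathbf a)$ be the Heckman--Opdam function for nonnegative multiplicities, and let $\varrho$ be the weighted half sum of the positive roots. We use three facts.
\begin{enumerate}
\item[(i)] If $\lambda$ is a dominant weight, $\mathcal F(\lambda+\varrho;\cdot)$ is the normalised Jacobi polynomial~\cite[(4.4.10)]{HS}. This is $\Phi_\lambda(-\x)$ with $x_j=\sinh^2a_j$ in type $BC$, and $\mathsf J_\lambda(\exp\mathbf a)/\mathsf J_\lambda(1,\ldots,1)$ in type $A$.
\item[(ii)] $\mathcal F$ is entire in $\lambda$, and $|\mathcal F(\lambda;\mathbf a)|\le C\exp(|\operatorname{Re}\lambda|\,|\mathbf a|)$~\cite[Proposition 6.1]{Op}.
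\item[(iii)] As $\delta\to0$, $\mathcal F(\lambda/\delta;\delta\mathbf a)$ tends locally uniformly to the corresponding Bessel function~\cite[Theorem 4.12]{dJ}.
\end{enumerate}

The compact case of~\eqref{prod} is a polynomial identity in $(\x,t)$. The expansion~\eqref{hom}, with polynomial $f_{jk}$, now holds in the whole parameter range, by the argument given there. Substituting $(-\x,-t)$ therefore gives~\eqref{prod} for $\epsilon=1$ and $\phi(\x)=\Phi_\lambda(-\x)$.

For $\phi=\mathcal F(\lambda+\varrho;\cdot)$, the difference of the two sides of~\eqref{prod} is entire in $\lambda$. It is $O(\exp(C|\operatorname{Re}\lambda|))$ by (ii), since $\y$ is bounded. It vanishes at all dominant weights by (i). Write $\lambda$ in the basis of fundamental weights. After multiplication by a suitable exponential, the difference is bounded on the product of the right half-planes. Carlson's theorem, applied to one coordinate at a time, shows that it vanishes identically. This proves the case $\epsilon=1$.

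By scaling, \eqref{prod} then holds for $\epsilon=\delta^2$ and the functions $\mathcal F(\lambda/\delta;\delta\mathbf a)$, where now $x_j=\delta^{-2}\sinh^2(\delta a_j)$. Fix $\x$ and $t$ and let $\delta\to0$. The zeros $\y$ in~\eqref{y} converge uniformly in $\e$ and the $\omega_j$, so (iii) gives the case $\epsilon=0$. This completes the proof of Theorem~\ref{main}.

\subsection{Rank-$2$ Horn Problem of Type $A$ and Proof of Corollary~\ref{typeA}}

Take $p=q=1/2$, $\epsilon=1$ and $t=\sinh^2b$ with $b>0$. Every $\theta>0$ is allowed, $e_0=0$, and the $\omega_j$ are random signs. We may take $\omega_0=1$. Replace $(\x,\y)$ by $(c\x,c\y)$ and let $c\to\infty$. Then~\eqref{y} and~\eqref{R} become
\begin{equation}\label{yA}
\frac{P_{\y}(u)}{P_{\x}(u)}=\Big(\cosh b+\sinh b\sum_j\frac{x_j\sqrt{\rho_j}\,\omega_j}{u-x_j}\Big)^2-\sinh^2b\ \frac{uP_{\e}(u)}{P_{\x}(u)^2},
\end{equation}
and the $y_j$ remain real and nonnegative. The part of top degree of~\eqref{prod} shows that $\E[\mathsf J_\lambda(\y)]/\mathsf J_\lambda(\x)$ does not depend on $\x$.

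Put $S=\sum_j\sqrt{\rho_j}\,\omega_j$. It is symmetric, and~\eqref{rhomom} gives $\E[S^{2k}]=(1/2)_k/(N)_k$. So for every $\x$, its density on $[-1,1]$ is proportional to $(1-S^2)^{m\theta-1}$. At $u=0$, equation~\eqref{yA} reads
\[
\prod_j\frac{y_j}{x_j}=X^2,\qquad X=\cosh b-S\sinh b>0 .
\]
Adding $k$ to all parts of $\lambda$ multiplies $\mathsf J_\lambda(\x)$ by $(x_1\cdots x_n)^k$. Hence $\E[\mathsf J_\lambda(\y)X^{2k}]/\mathsf J_\lambda(\x)$ does not depend on $\x$ either. As $\x\to(1,\ldots,1)$, the zeros of~\eqref{yA} approach $(X\exp b,1,\ldots,1,X\exp(-b))$. Polynomials in $X^2$ are dense among the continuous functions of $S$, so
\[
\E\big[\mathsf J_\lambda(\y)\,\big|\,S\big]=\mathsf J_\lambda(\x)\,\frac{\mathsf J_\lambda(X\exp b,1,\ldots,1,X\exp(-b))}{\mathsf J_\lambda(1,\ldots,1)} .
\]
Thus, for almost every value of $S$, the conditional law of $\mathbf c=\log\y$ satisfies~\eqref{pf} for the normalised Jack polynomials, with $\mathbf a=\log\x$ and $b_\pm=\log X\pm b$. These pairs are dense in $\{b_+\ge0\ge b_-\}$, because $\log X$ ranges over $[-b,b]$.

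The supports of these laws are locally uniformly bounded. Indeed, the coefficients of $P_{\y}$ are bounded, since $\rho_j\le1$, and $\prod_jy_j$ is bounded below. Weak limits therefore cover all $\mathbf a$ and $b_\pm$. Carlson's theorem extends the formula to all Heckman--Opdam functions, as in Section~\ref{S41}.

Finally, let $\mathbf a$ and $b$ be $O(\delta)$. For a large constant $K$, the right side of~\eqref{yA} is close to $1$ when $|u-1|\ge K\delta$. So $\mathbf c=O(\delta)$. By (iii), any weak limit point of the laws of $\mathbf c/\delta$ satisfies~\eqref{pf} for the Bessel functions. This proves Corollary~\ref{typeA}.

\section{Conclusion}\label{S5}

Under the hypotheses of Theorem~\ref{main}, the rank-$1$ randomised Horn problem of type $BC$ is solved in all three geometries by one law $M_{\x}$ and one polynomial identity~\eqref{y}. This covers the orthogonal and symplectic cases asked for in~\cite{ZKF}, and the other classical symmetric spaces outside type $A$. For one argument of rank $1$, it also proves the positivity conjecture of~\cite{RV} in types $B$ and $D$, for every $\beta>0$ and every nonnegative multiplicity of the short roots.

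Several cases are not settled here. In the two curved geometries we assumed that $2q$ is an integer, and we do not know whether $\theta\ge q-1/2$ is necessary in the non-compact one. In type $A$, the degeneration reaches neither the unitary geometry nor rank-$2$ perturbations whose two eigenvalues have the same sign. We make no claim about perturbations of higher rank.

\begin{thebibliography}{99}\small
\bibitem{ANvM} M.~Adler, E.~Nordenstam and P.~van Moerbeke, \emph{Consecutive minors for Dyson's Brownian motions}, arXiv:1007.0220.
\bibitem{And} G.~W.~Anderson, \emph{A short proof of Selberg's generalized beta formula}, Forum Math. 3 (1991), 415--417.
\bibitem{CMZ} R.~Coquereaux, C.~McSwiggen and J.-B.~Zuber, \emph{On Horn's problem and its volume function}, arXiv:1904.00752.
\bibitem{Def} M.~Defosseux, \emph{Orbit measures, random matrix theory and interlaced determinantal processes}, arXiv:0810.1011.
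\bibitem{FLPW} Y.~Feng, M.~Liu, E.~Peltola and H.~Wu, \emph{Multiple SLEs for $\kappa\in(0,8)$: Coulomb gas integrals and pure partition functions}, arXiv:2406.06522.
\bibitem{FILZ} P.~J.~Forrester, J.~R.~Ipsen, D.-Z.~Liu and L.~Zhang, \emph{Orthogonal and symplectic Harish-Chandra integrals and matrix product ensembles}, Random Matrices Theory Appl. 8 (2019), 1950015.
\bibitem{FR} P.~J.~Forrester and E.~M.~Rains, \emph{Interpretations of some parameter dependent generalizations of classical matrix ensembles}, Probab. Theory Related Fields 131 (2005), 1--61.
\bibitem{GM} V.~Gorin and A.~W.~Marcus, \emph{Crystallization of random matrix orbits}, arXiv:1706.07393.
\bibitem{GS} R.~C.~Griffiths and D.~Span\`o, \emph{Orthogonal polynomial kernels and canonical correlations for Dirichlet measures}, Bernoulli 19 (2013), 548--598.
\bibitem{HS} G.~Heckman and H.~Schlichtkrull, \emph{Harmonic Analysis and Special Functions on Symmetric Spaces}, Academic Press, 1994, Part I.
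\bibitem{Horn} A.~Horn, \emph{Eigenvalues of sums of Hermitian matrices}, Pacific J. Math. 12 (1962), 225--241.
\bibitem{dJ} M.~de Jeu, \emph{Paley--Wiener theorems for the Dunkl transform}, Trans. Amer. Math. Soc. 358 (2006), 4225--4250.
\bibitem{Kly} A.~A.~Klyachko, \emph{Stable bundles, representation theory and Hermitian operators}, Selecta Math. 4 (1998), 419--445.
\bibitem{KT} A.~Knutson and T.~Tao, \emph{The honeycomb model of $GL_n(\mathbb C)$ tensor products I}, J. Amer. Math. Soc. 12 (1999), 1055--1090.
\bibitem{Ko74} T.~H.~Koornwinder, \emph{Jacobi polynomials, II. An analytic proof of the product formula}, SIAM J. Math. Anal. 5 (1974), 125--137.
\bibitem{Ko15} T.~H.~Koornwinder, \emph{Okounkov's $BC$-type interpolation Macdonald polynomials and their $q=1$ limit}, arXiv:1408.5993.
\bibitem{KMS} V.~B.~Kuznetsov, V.~V.~Mangazeev and E.~K.~Sklyanin, \emph{$Q$-operator and factorised separation chain for Jack polynomials}, Indag. Math. 14 (2003), 451--482.
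\bibitem{Lan} E.~Langmann, \emph{Remarkable identities related to the (quantum) elliptic Calogero--Sutherland model}, J. Math. Phys. 47 (2006), 022101.
\bibitem{Op} E.~M.~Opdam, \emph{Harmonic analysis for certain representations of graded Hecke algebras}, Acta Math. 175 (1995), 75--121.
\bibitem{RR} H.~Remling and M.~R\"osler, \emph{Convolution algebras for Heckman--Opdam polynomials derived from compact Grassmannians}, arXiv:0911.5123.
\bibitem{Ro07} M.~R\"osler, \emph{Bessel convolutions on matrix cones}, Compos. Math. 143 (2007), 749--779.
\bibitem{Ro10} M.~R\"osler, \emph{Positive convolution structure for a class of Heckman--Opdam hypergeometric functions of type $BC$}, arXiv:0907.2447.
\bibitem{RV} M.~R\"osler and M.~Voit, \emph{Positivity of Dunkl's intertwining operator via the trigonometric setting}, arXiv:math/0405368.
\bibitem{Sen} D.~Sen, \emph{A multispecies Calogero--Sutherland model}, Nuclear Phys. B 479 (1996), 554--574.
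\bibitem{Xu} J.~Xu, \emph{Rectangular matrix additions in low and high temperatures}, preprint, 2023.
\bibitem{ZKF} J.~Zhang, M.~Kieburg and P.~J.~Forrester, \emph{Harmonic analysis for rank-$1$ randomised Horn problems}, arXiv:1911.11316.
\bibitem{Zuber} J.-B.~Zuber, \emph{Horn's problem and Harish-Chandra's integrals. Probability density functions}, Ann. Inst. Henri Poincar\'e D 5 (2018), 309--338.
\end{thebibliography}

\end{document}
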